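# Identifying Path Laws via the Marginals of Signature Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Signature-induced optimal transport compares two path laws by moving all selected signature coordinates under one coupling. A cheaper proxy compares the coordinates one at a time and ignores their dependence. We ask whether this proxy still loses information when every word is used. For an absolutely continuous process, we show that the one-dimensional laws of the time-augmented signature coordinates determine its law among all continuous processes, provided the logarithm of each velocity component satisfies Krein's divergence condition. A finite moment of any positive order suffices, as does a bounded density near zero. In dimension at least two the condition is also necessary for straight-line models with i.i.d. slopes. For Itô processes, the coordinate laws determine the law of the spot variances under the same condition. As applications, small decoupled budgets at a sufficiently deep level certify small joint budgets, and additive models in signature coordinates are dense in $L^r$. Both conclusions cover models that the expected signature cannot identify.

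## 1 Introduction

Assessing the model risk of a path-dependent claim requires a way to compare laws on path space. Ichiba and Shi (2026) make this comparison through signature coordinates $S^I$. A law $Q$ belongs to their Sig-OT ambiguity set around a baseline $P$ if a single coupling moves each selected coordinate by at most its budget. Calibrating such budgets is a multivariate transport problem, so they also consider the decoupled proxy
$$\delta_I^{\rm dec}(Q,P):=W_1\big(S^I_\#Q,\;S^I_\#P\big).$$
They point out that the proxy does not certify membership in the ambiguity set, although it is close to the joint budget in their experiments.

At a fixed depth, marginals can miss dependence. Signature coordinates are algebraically related, however, so the dependence between short words might reappear in the marginals of long ones. This raises the following question.

> If $S^I(X)$ and $S^I(Y)$ have the same law for each word $I$ separately, must $X$ and $Y$ have the same law?

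The usual tools do not settle it. The Cramér–Wold theorem needs the laws of linear combinations of words, which are not given. Passing to means gives the expected signature, which does not identify even a Black–Scholes price sampled on a grid (Example 5.1). Moreover, the answer can be negative. Let $C_1,C_2$ be independent standard Cauchy variables and put
$$X_t=t\,(e^{C_1},e^{C_2}),\qquad Y_t=t\,(e^{C_1},e^{C_1}).$$
Each coordinate is a constant times a monomial in the slopes, and $\alpha_1C_1+\alpha_2C_2\overset d=(\alpha_1+\alpha_2)C_1$ for $\alpha_1,\alpha_2\ge0$. The proxy therefore vanishes at every level, although one model has independent channels and the other has identical ones.

Our approach has two steps. First, suitably rescaled *single* coordinates of long words converge to arbitrary monomials in the velocity,
$$\dot X^{i_1}_{t_1}\cdots\dot X^{i_k}_{t_k},$$
so the coordinate laws determine the law of each such monomial. Second, after taking logarithms, the monomial laws give a characteristic function on an orthant. Hardy space theory extends it uniquely when the relevant log-densities $p$ satisfy
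$$\int_{\mathbb R}\frac{\log p(z)}{1+z^2}\,dz=-\infty .$$
When this integral is finite for the density of a random variable with all moments, Krein's criterion says that the moments do not determine its law. Here the same integral is applied to the *logarithm* of the variable, so it can be finite only under extremely heavy tails at both zero and infinity.

**Contribution.** Theorem 3.4 answers the question affirmatively for absolutely continuous baselines under this condition. It needs no integrability, and the competing process need only be continuous. Theorem 3.5 shows that the condition is sharp in dimension at least two, and Theorem 3.7 identifies the spot variances of Itô processes. Theorem 4.2 turns the decoupled proxy into a certificate against arbitrary rough competitors, for baselines that include the continuous-time Black–Scholes price. Corollary 4.3 gives a universal approximation theorem for additive models.

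**Connections to the literature.** The expected signature determines the law of the signature when its radius of convergence is infinite (Chevyrev and Lyons, 2016), and a positive radius suffices by Zhao (2026, Corollary 19.2). With time augmentation, Hager and Pelizzari (2026, Theorem 1.5) require only that each $X^i_t$ be moment-determinate. These criteria need all moments and exclude lognormal prices. The normalized signature of Chevyrev and Oberhauser (2022) needs no moments, but its normalization depends on all coordinates jointly. To our knowledge, determinacy by separate coordinate laws has not been studied.

Several ideas in the proofs have precedents. Reading derivatives from long words goes back to Lyons and Xu (2014) and Chang et al. (2016), and Lemma 3.2 adapts the former's concentration of products of increments. The urn martingale in Appendix A is the classical one behind Hausdorff's moment problem. Lemma 3.1 is a Cramér–Wold theorem with restricted directions, a subject treated under quasi-analyticity assumptions by Bélisle, Massé and Ransford (1997). Its one-variable-at-a-time argument is in the spirit of Petersen (1982). See Lin (2017) for Krein's criterion.

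**Organization.** Section 2 fixes notation. Section 3 proves the determinacy theorems and their sharpness. Section 4 applies them to budgets and surrogates, Section 5 gives examples, and Section 6 lists what remains open. Appendices A and B prove the two limit formulas for long words.

## 2 Preliminaries

The horizon is $[0,1]$, and paths are continuous, $\mathbb R^d$-valued and start at zero. We write $L^0$ for random variables with convergence in probability, and $\mathcal L:=\bigcap_{r<\infty}L^r$ with convergence in every $L^r$. Both are metrizable, and multiplication is continuous in both.

### 2.1 Path signatures

Words use the letters $0,1,\dots,d$, with $x^0_t=t$. For $I=i_1\cdots i_k$,
$$S^I(x)=\int_{0<u_1<\dots<u_k<1}dx^{i_1}_{u_1}\cdots dx^{i_k}_{u_k},$$
understood in the Stieltjes, Stratonovich or geometric rough path sense (Friz and Victoir, 2010). The full signature $S(x)$ lies in the set $\mathcal G$ of real families $(g^I)$ that satisfy $g^\emptyset=1$ and the shuffle identities. This set is closed in the product topology. On $\mathcal G$, every polynomial in the coordinates equals a finite linear combination of coordinates.

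Call a word *separated* if no two different nonzero letters are adjacent. When $d=1$, every word is separated. A separated word has the form $I=i_0^{m_0}\,0\,i_1^{m_1}\,0\cdots0\,i_n^{m_n}$ with $i_j\ne0$ and $m_j\ge0$, where powers denote repetition. With $v_0=0$ and $v_{n+1}=1$,
$$S^I(x)=\int_{0<v_1<\dots<v_n<1}\ \prod_{j=0}^n\frac{\big(x^{i_j}_{v_{j+1}}-x^{i_j}_{v_j}\big)^{m_j}}{m_j!}\,dv. \tag{2.1}$$
For bounded variation paths this is Fubini's theorem, and the other two cases follow by approximation. We use (2.1) to define separated coordinates for every continuous path.

Two processes have *the same coordinate laws* if $S^I(X)\overset d=S^I(Y)$ for each separated word $I$. Using only these words strengthens our uniqueness statements. Our counterexamples match all words.

### 2.2 Joint and decoupled budgets

Let $\mathcal X$ be a Polish space of paths or rough paths on which $S:\mathcal X\to\mathcal G$ is Borel. For a finite word set $\mathcal W$, the Sig-OT set $\mathcal U_\delta(P)$ consists of the laws $Q$ on $\mathcal X$ that admit one coupling $\pi$ with $P$ such that
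$$\int|S^I(x)-S^I(y)|\,d\pi\le\delta_I\qquad\text{for all }I\in\mathcal W.$$
Membership implies $\delta^{\rm dec}_I(Q,P)\le\delta_I$ on $\mathcal W$. We omit deterministic normalizers, which do not affect the results.

### 2.3 Krein's condition on a logarithmic scale

**Definition 2.1.** For a real random variable $\xi$, let $p_\pm$ be the density of the absolutely continuous part of the measure $\mathbb P(\pm\xi>0,\ \log|\xi|\in\cdot\,)$. We say that $\xi$, or its law, satisfies **(K)** if
$$\int_{\mathbb R}\frac{\log p_\pm(z)}{1+z^2}\,dz=-\infty\qquad\text{for both signs.}$$

These integrals exist in $[-\infty,\infty)$ because $\log y\le y$. Write $\widehat\rho(s)=\int e^{\mathrm isz}\rho(dz)$. We use the following classical facts (Garnett, 2007, Chapter II).

**Theorem 2.2 (F. and M. Riesz; Szegő).** *Let $\rho\neq0$ be a finite complex measure on $\mathbb R$ with $\widehat\rho=0$ on $(0,\infty)$. Then $\rho=h\,dz$ with $\int(1+z^2)^{-1}\log|h|\,dz>-\infty$. Conversely, every integrable $p\ge0$ with $\int(1+z^2)^{-1}\log p\,dz>-\infty$ equals $|h|$ for some $h\in L^1$ with $\widehat h=0$ on $[0,\infty)$.*

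**Lemma 2.3.** *Condition (K) holds if, for some $\varepsilon>0$, either $\mathbb E|\xi|^\varepsilon<\infty$ or $\mathbb E[|\xi|^{-\varepsilon};\xi\ne0]<\infty$. It is preserved when the law of $\xi$ is multiplied by a probability density in $L^q$, $1<q<\infty$.*

*Proof.* Let $p=p_\pm$. In the first case $e^{\varepsilon z}p(z)$ is integrable and $\log p(z)\le-\varepsilon z+e^{\varepsilon z}p(z)$, so the integral over $(0,\infty)$ is $-\infty$. The second case is symmetric. A change of density replaces $p$ by $wp$ with $w^qp$ integrable, and $\log(wp)\le w^qp+(1-1/q)\log p$. ∎

In particular, (K) holds whenever $\xi$ has a bounded density near zero, whatever its tail at infinity.

## 3 Determinacy by Coordinate Laws

### 3.1 Monomials of a random vector

**Lemma 3.1.** *Let $\xi,\xi'$ be random vectors in $\mathbb R^m$ with $\xi^\alpha\overset d=(\xi')^\alpha$ for every $\alpha\in\mathbb N_0^m$. If each $\xi_j$ satisfies (K), then $\xi\overset d=\xi'$.*

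*Proof.* Fix a nonempty $B\subset\{1,\dots,m\}$. Let $\mu$ be the difference of the laws of $(\xi_j)_{j\in B}$ and $(\xi'_j)_{j\in B}$, restricted to $(\mathbb R\setminus\{0\})^B$.

Given $s\in(0,\infty)^B$ and $\eta\in\{0,1\}^B$, choose positive integers $\alpha_j(n)\equiv\eta_j\pmod 2$ with $\alpha_j(n)/n\to s_j$. Test the monomial with exponent $\alpha(n)$ against the bounded function $\operatorname{sgn}(y)|y|^{\mathrm i/n}$, taken to be zero at zero. Dominated convergence gives
$$\int\prod_{j\in B}\operatorname{sgn}(x_j)^{\eta_j}|x_j|^{\mathrm is_j}\,\mu(dx)=0 .$$
Fourier inversion on $\{\pm1\}^B$ separates the orthants. Thus the restriction of $\mu$ to any one orthant, written in the variables $z_j=\log|x_j|$, is a measure $\lambda$ with $\widehat\lambda=0$ on $(0,\infty)^B$.

Fix $j\in B$ and positive values of the frequencies $s_l$, $l\ne j$. Define
$$\rho(D):=\int\mathbf 1_D(z_j)\exp\Big(\mathrm i\sum_{l\ne j}s_lz_l\Big)\,\lambda(dz).$$
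Then $\widehat\rho=0$ on $(0,\infty)$. Since $\xi_j\overset d=\xi'_j$, we have $|\rho|\le2\,\mathbb P(\pm\xi_j>0,\log|\xi_j|\in\cdot\,)$ for the relevant sign. If $\rho$ were nonzero, Theorem 2.2 would give a density $h$ with $|h|\le2p_\pm$ and a finite logarithmic integral, contradicting (K). So $\rho=0$, and $\widehat\lambda$ vanishes with $s_j$ now unrestricted. Repeating the argument for each index gives $\widehat\lambda\equiv0$, hence $\mu=0$.

It follows that $\mathbb E\prod_{j\in B}f_j(\xi_j)=\mathbb E\prod_{j\in B}f_j(\xi'_j)$ for every $B$ and all bounded measurable $f_j$ vanishing at zero. For general $f_j$, write $f_j=f_j(0)+(f_j-f_j(0))$ and expand the product. ∎

### 3.2 Absolutely continuous baselines

We first show that the coordinate laws detect regularity. Let $\mathrm{TV}\in[0,\infty]$ denote total variation.

**Lemma 3.2.** *For every continuous path $x$ and $i\in\{1,\dots,d\}$,*
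$$\mathrm{TV}(x^i)=\lim_{k\to\infty}\ \lim_{m\to\infty,\ m\text{ even}}k\Big((m!)^k\,S^{0(i^m0)^k}(x)\Big)^{1/(mk)}.$$

*Proof.* Put $y=x^i$. By (2.1) and the convergence of $L^m$ norms to the supremum norm, the inner limit is $k\Lambda_k$, where
$$\Lambda_k:=\max_{0\le v_0\le\dots\le v_k\le1}\ \prod_{j=1}^k|y_{v_j}-y_{v_{j-1}}|^{1/k}.$$
The arithmetic–geometric mean inequality gives $k\Lambda_k\le\mathrm{TV}(y)$.

For the converse we may assume that $y$ is not constant. Take a partition into $l$ intervals whose absolute increments $w_1,\dots,w_l$ are positive. Put $w=\sum_j w_j$ and $\eta=w/(k+l)$. For large $k$, every $w_j\ge\eta$. By continuity, interval $j$ splits into $\lfloor w_j/\eta\rfloor$ consecutive pieces with absolute increments at least $\eta$. This gives at least $k$ pieces in total, so $k\Lambda_k\ge kw/(k+l)$. Let $k\to\infty$ and take the supremum over partitions. ∎

Let $\dot x_t$ be the derivative of $x$ where it exists, and zero elsewhere.

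**Lemma 3.3 (Velocity monomials).** *Let $R$ be a law on bounded variation paths, and let $\mathcal M$ be the closure in $L^0(R)$ of*
$$\{cS^I:\ c\in\mathbb R,\ I\text{ separated}\}.$$
*There is a Borel set $\Theta\subset(0,1)$ of full measure such that $\prod_{j=1}^k\dot x^{i_j}_{t_j}\in\mathcal M$ for all $k$, all nonzero letters $i_j$ and all $t_j\in\Theta$, repetitions allowed.*

*If the paths are absolutely continuous and $\mathbb E_R\int_0^1|\dot x_t|^rdt<\infty$ for all $r$, the same holds with the closure taken in $\mathcal L(R)$.*

*Proof.* See Appendix A. ∎

Note that $\mathcal M$ is the closure of a union of lines, and no sums of words are taken. This is why equality of coordinate laws passes to $\mathcal M$.

**Theorem 3.4 (Determinacy).** *Let $X$ have absolutely continuous paths, and suppose that $\dot X^i_t$ satisfies (K) for each $i$ and almost every $t$. If a continuous process $Y$ has the same coordinate laws as $X$, then $Y\overset d=X$.*

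*Proof.* By Lemma 3.2, $\mathrm{TV}(Y^i)\overset d=\mathrm{TV}(X^i)$. Hence $Y$ has bounded variation almost surely. Let $P,Q$ be the laws of $X,Y$, and apply Lemma 3.3 to $R=(P+Q)/2$.

Convergence in $R$-probability implies convergence in probability under both laws. So every element of $\mathcal M$ has the same distribution under $P$ and $Q$. Shrink $\Theta$ by a null set so that (K) holds on it. By Lemma 3.1, $(\dot X_t)_{t\in\Theta}$ and $(\dot Y_t)_{t\in\Theta}$ have the same finite-dimensional distributions.

To pass to whole velocities, consider the Borel map $v:t\mapsto\dot x_t$ into the separable space $L^0(R)^d$. Choose $s_1,s_2,\dots\in\Theta$ whose images are dense in $v(\Theta)$. Let $\tau_n(t)$ be the first of $s_1,\dots,s_n$ whose image is nearest to $v(t)$. Then $v(\tau_n(t))\to v(t)$ on $\Theta$.

By dominated convergence, the simple functions $t\mapsto\dot x_{\tau_n(t)}$ converge to $\dot x$ in $R$-probability, as random elements of $L^0([0,1];\mathbb R^d)$. Each has the same law under $P$ and $Q$, so $\dot X\overset d=\dot Y$ in that space. Consequently,
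$$\int_0^1|\dot Y^i_t|\,dt\ \overset d=\ \int_0^1|\dot X^i_t|\,dt=\mathrm{TV}(X^i)\ \overset d=\ \mathrm{TV}(Y^i)\ \ge\ \int_0^1|\dot Y^i_t|\,dt .$$
Two ordered random variables with the same law agree almost surely. Thus $Y$ has no singular part, and integrating $\dot X\overset d=\dot Y$ completes the proof. ∎

By Jensen's inequality and Lemma 2.3, the hypothesis holds whenever $\mathbb E\,\mathrm{TV}(X)^\varepsilon<\infty$ for some $\varepsilon\in(0,1]$.

### 3.3 Sharpness of the condition

**Theorem 3.5.** *Let $d\ge2$ and $X_t=t\xi$, where $\xi_1,\dots,\xi_d$ are independent with law $\nu$. The coordinate laws determine the law $P$ of $X$ if and only if $\nu$ satisfies (K).*

*If (K) fails, there is a law $Q\ne P$ with $dQ/dP\le2$ and $\delta_I^{\rm dec}(Q,P)=0$ for every word $I$.*

*Proof.* Sufficiency is Theorem 3.4. Suppose that the integral in (K) is finite for the sign $\epsilon$. Put $p=p_\epsilon$, which is then positive almost everywhere, and take $h$ from Theorem 2.2 with $|h|=p$.

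Define $u(\epsilon e^z)=h(z)/p(z)$. Set $u=0$ at zero, on the other half-line, and on a Lebesgue-null set carrying the singular part of $\nu$. Let
$$\frac{dQ}{dP}=1+\operatorname{Re}\big(u(\xi_1)\overline{u(\xi_2)}\big).$$
In logarithmic variables, $u(x_1)\overline{u(x_2)}\,\nu(dx_1)\nu(dx_2)$ becomes $h(z_1)\overline{h(z_2)}\,dz$. For $\alpha_1,\alpha_2\in\mathbb N_0$, its image under $z\mapsto\alpha_1z_1+\alpha_2z_2$ has Fourier transform
$$\widehat h(s\alpha_1)\,\overline{\widehat h(-s\alpha_2)}.$$
The first factor vanishes for $s\ge0$ and the second for $s\le0$. Hence $Q$ is a probability measure, and $\xi_1^{\alpha_1}\xi_2^{\alpha_2}$ has the same law under $Q$ and $P$.

Under both measures, the remaining slopes are independent of $(\xi_1,\xi_2)$ and have the same law. Finally, $S^I(X)=\xi^\alpha/|I|!$, where $\alpha_i$ counts the letter $i$ in $I$. So all coordinate laws agree.

The variables $u(\xi_1),u(\xi_2)$ are i.i.d. and have modulus one with positive probability. With positive probability they therefore lie in a common short arc of the unit circle, where $dQ/dP>1$. Thus $Q\ne P$. ∎

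For example, suppose $\xi_i>0$ and $\log\xi_i$ has density proportional to $\exp(-|z|^\gamma)$. Then determinacy holds exactly when $\gamma\ge1$.

### 3.4 Itô baselines

By an *Itô process* we mean $X^i_t=\int_0^tb^i_s\,ds+\int_0^t\sigma^i_s\cdot dW_s$, where $W$ is a multidimensional Brownian motion and $b,\sigma$ are continuous and adapted. Its spot variances are $a^i_t=|\sigma^i_t|^2$. Doubled letters now play the role that single letters played above.

**Lemma 3.6 (Variance monomials).** *Fix $0<t_1<\dots<t_k<1$ and nonzero letters $i_1,\dots,i_k$. Form the word $K_n$ from $0^n$ by inserting $i_ji_j$ after the $\lfloor nt_j\rfloor$-th zero, for each $j$. Then*
$$(2n)^k\,n!\,S^{K_n}(X)\longrightarrow\prod_{j=1}^ka^{i_j}_{t_j}$$
*in probability. The convergence holds in $\mathcal L$ if $\sup_t(|b_t|+|\sigma_t|)\in\mathcal L$.*

*Proof.* See Appendix B. ∎

**Theorem 3.7.** *Let two Itô processes have the same coordinate laws. If the spot variances of the first satisfy (K) at a dense set of times, then their spot variance processes $(a^1,\dots,a^d)$ have the same law.*

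*Proof.* By Lemma 3.6, each product of spot variances at distinct times has the same law in the two models. Continuity of $a$ extends this to repeated times. Apply Lemma 3.1 on the dense set, and use continuity again. ∎

In particular, coordinate laws identify scalar martingales $\int\sigma\,dW$ within the class where $\sigma$ is independent of $W$, provided $\sigma_t^2$ satisfies (K).

Condition (K) cannot be dropped from Theorem 3.7 when $d\ge2$. Take $X^i=\xi_iW^i$, with $\xi$ independent of $W$ and distributed according to either slope law in the Cauchy example. Then $S^I(X)=\xi^\alpha S^I(W)$ has the same law in both models.

## 4 Consequences for Sig-OT Model Risk

### 4.1 Decoupled budgets as certificates

A certificate must exclude sequences of increasingly irregular competitors, whose signatures need not converge to the signature of a path. We therefore need uniqueness among all random elements of $\mathcal G$. Consider two classes of baselines.

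* **(A)** $X$ is absolutely continuous and $\mathbb E\int_0^1|\dot X_t|^rdt<\infty$ for all $r$.
* **(B)** $X$ is a scalar Itô process with $\sup_t(|b_t|+|\sigma_t|)\in\mathcal L$. It stays in an open interval $D\ni0$, and $a_t=\varphi(X_t)$ for a polynomial $\varphi$ that is strictly monotone on $D$.

Neither class restricts the growth of the moments.

**Proposition 4.1.** *Let $X$ satisfy (A) or (B). If $g$ is a random element of $\mathcal G$ with $g^I\overset d=S^I(X)$ for every word $I$, then $g\overset d=S(X)$.*

*Proof.* *Step 1: a transfer map.* All coordinates of $X$ lie in $\mathcal L$. Polynomials are linear on $\mathcal G$, so $\mathbb EF(S(X))=\mathbb EF(g)$ for every polynomial $F$. Applying this to even powers of $F$ shows that $F(S(X))\mapsto F(g)$ is well defined and preserves every $L^{2r}$ norm, $r\in\mathbb N$. It extends to a continuous unital algebra homomorphism $J$ on the closure $\mathcal B$ of these polynomials in $\mathcal L$.

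Let $\mathcal M\subset\mathcal B$ be the closure of the scalar multiples of coordinates. Then $J\zeta\overset d=\zeta$ for $\zeta\in\mathcal M$. Since $J$ is multiplicative, Lemmas 2.3 and 3.1 give:

> $(*)$ If all monomials in a family $(\zeta_t)$ belong to $\mathcal M$, then $(J\zeta_t)$ and $(\zeta_t)$ have the same finite-dimensional distributions.

It suffices to find a family $\chi\subset\mathcal B$ with $J\chi\overset d=\chi$ such that every $S^I(X)$ is an $\mathcal L$-limit of polynomials $F^I_n(\chi)$. Indeed, we then have $g^I=\lim_nF^I_n(J\chi)$, so the joint laws of the coordinates agree.

*Step 2: class (A).* Take $\chi=(\dot X^i_t)_{t\in\Theta,\,i\le d}$. Lemma 3.3 and $(*)$ give $J\chi\overset d=\chi$.

For a fixed $r$, construct $\tau_n$ as in Theorem 3.4, now with the $L^r$ distance. These distances decrease in $n$, so dominated convergence gives
$$\mathbb E\int_0^1|\dot X_{\tau_n(t)}-\dot X_t|^rdt\to0.$$
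Let $X^n$ be the path with velocity $\dot X_{\tau_n(t)}$. Its coordinates are polynomials in $\chi$. Telescoping the iterated integral and applying Hölder's inequality gives $S^I(X^n)\to S^I(X)$ in $L^{r/|I|}$ for $r\ge|I|$. Since $r$ is arbitrary, $S^I(X)$ lies in the required closure.

*Step 3: class (B).* The map $t\mapsto X_t$ is continuous into $\mathcal L$, and
$$m!\,S^{10^{m+1}}(X)=\int_0^1(1-s)^mX_s\,ds.$$
Integrating against polynomial approximations of a point mass shows that $X_t\in\mathcal B$. Put $Y_t=JX_t$. Then $Y_0=0$ and
$$\mathbb E|Y_t-Y_s|^4=\mathbb E|X_t-X_s|^4\le C|t-s|^2,$$
so we may take $Y$ continuous.

By Lemma 3.6 and the continuity of $t\mapsto a_t$ in $\mathcal L$, all monomials in $(a_t)_{0<t<1}$ belong to $\mathcal M$. Moreover $Ja_t=\varphi(Y_t)$. By $(*)$, the continuous processes $\varphi(Y)$ and $\varphi(X)$ have the same law. In particular, $\varphi(Y)$ stays in $\varphi(D)$.

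At a finite endpoint of $D$, the value of $\varphi$ lies outside $\varphi(D)$. So $Y$ never leaves $D$, and inverting $\varphi$ on $D$ gives $Y\overset d=X$. Take $\chi=(X_t)$. Every coordinate is an $\mathcal L$-limit of Riemann sums for (2.1), and these are polynomials in $\chi$. ∎

**Theorem 4.2 (Decoupled certificate).** *Let $P$ be the law on $\mathcal X$ of a baseline in class (A) or (B). For every finite word set $\mathcal W$ and every $\varepsilon>0$, there exist $N$ and $\eta>0$ such that every law $Q$ on $\mathcal X$ satisfies*
$$\max_{|I|\le N}\delta^{\rm dec}_I(Q,P)\le\eta\quad\Longrightarrow\quad Q\in\mathcal U_{(\varepsilon,\dots,\varepsilon)}(P).$$

*Proof.* Otherwise there are laws $Q_n$ outside this set with $\delta_I^{\rm dec}(Q_n,P)\le1/n$ for $|I|\le n$. Each coordinate converges in law, so the measures $S_\#Q_n$ are tight in the countable product topology. Any limit point is carried by $\mathcal G$ and has the marginals of $S_\#P$. By Proposition 4.1, it equals $S_\#P$.

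The first absolute moment of each coordinate also converges. Hence the joint laws of $(S^I)_{I\in\mathcal W}$ converge in $W_1$ for the $\ell^1$ norm (Villani, 2009, Theorem 6.9). Take an optimal coupling of these vectors, and sample each path from its conditional law given its vector. For large $n$, the resulting path coupling has total cost at most $\varepsilon$, a contradiction. ∎

*Remark.* The depth cannot be chosen independently of $\varepsilon$, by the classical construction for finitely many projections (Rényi, 1952). Take $d=2$, $\mathcal W=\{1,2\}$ and straight lines with independent lognormal slopes. Apply the operator
$$\prod_{\alpha\in\mathbb N_0^2,\ 0<|\alpha|\le N}(\alpha_2\partial_1-\alpha_1\partial_2)$$
to a nonzero smooth function with compact support. Add a small multiple of the result to the Gaussian density of the log-slopes. This changes the joint law at level one and preserves every coordinate law up to level $N$.

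### 4.2 Additive signature surrogates

Linear signature functionals are dense in $L^r$ when the expected signature has infinite radius of convergence (Chevyrev et al., 2026, Theorem 2.4). They need not be dense in general. Applying a scalar link to each coordinate restores density, without interaction terms.

**Corollary 4.3.** *Let $P$ be the law of a process as in Theorem 3.4. The finite sums $\sum_If_I(S^I)$, with bounded continuous $f_I:\mathbb R\to\mathbb R$, are dense in $L^r(P)$ for $1\le r<\infty$. For the models of Theorem 3.5, this density holds if and only if $\nu$ satisfies (K).*

*Proof.* If density fails, some nonzero $w\in L^q(P)$ with $1<q<\infty$ annihilates all these sums. Constants are among them, so $\int w^+dP=\int w^-dP=:c>0$. The mutually singular laws $w^+P/c$ and $w^-P/c$ then have the same coordinate laws.

Under $w^+P/c$, the law of $\dot X^i_t$ has an $L^q$ density with respect to its law under $P$, namely a conditional expectation of $w^+/c$. It therefore satisfies (K) by Lemma 2.3, which contradicts Theorem 3.4.

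If $\nu$ fails (K), the nonzero bounded function $dQ/dP-1$ from Theorem 3.5 annihilates all the sums. ∎

## 5 Examples

**Example 5.1 (Black–Scholes prices).** Sample a geometric Brownian price on a finite grid, subtract its initial value, and interpolate linearly. Every signature coordinate is a polynomial in the independent lognormal gross returns. Suppose the first log-return is $N(m,s^2)$, and multiply its density by
$$1+\tfrac12\sin\big(2\pi(z-m)/s^2\big).$$
All moments of the gross return are unchanged (Heyde, 1963). The two models therefore have the same expected signature, and linear signature functionals are not dense even in $L^1$. The baseline lies in class (A), so Theorems 3.4 and 4.2 and Corollary 4.3 all apply.

In continuous time, let $\Sigma$ be the price and $\varsigma>0$ its volatility. Then $X=\Sigma-\Sigma_0$ lies in class (B), with $D=(-\Sigma_0,\infty)$ and $\varphi(x)=\varsigma^2(\Sigma_0+x)^2$.

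**Example 5.2 (Heavy-tailed reserves).** Ichiba and Shi use an interpolated Cramér–Lundberg reserve with Pareto claims of index $2.2$. Its coordinate $S^{111}=X_1^3/6$ is not integrable, so the expected signature does not exist. The slopes have a finite mean, so the coordinate laws still determine the model. The same holds for every positive Pareto index.

**Example 5.3 (Rough and jump processes).** Let $Z$ be a measurable process with integrable paths, and use the lift $(t,\int_0^tZ_s\,ds)$. If $Z^i_t$ satisfies (K) for each $i$ and almost every $t$, the coordinate laws of this lift determine the law of $Z$ in $L^1([0,1];\mathbb R^d)$. If $\mathbb E\int_0^1|Z_t|^rdt<\infty$ for all $r$, Theorem 4.2 applies as well. No continuity or semimartingale structure is needed for $Z$.

## 6 Conclusion and Further Work

Under Krein's condition on the log-velocity, the dependence that a decoupled comparison discards can be recovered from the marginals of longer words. The condition is exact for straight lines with i.i.d. slopes in dimension at least two.

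Three questions remain open. First, our counterexamples use two channels, and we do not know whether (K) is needed when $d=1$. Second, for a general stochastic volatility model with the plain lift $(t,X_t)$, we identify the law of the variance but not its joint law with $X$. Third, Theorem 4.2 relies on compactness and gives no explicit values of $N$ and $\eta$.

## Appendix A: Proof of Lemma 3.3

*Step 1: a martingale of single words.* Fix nonzero letters $i_1,\dots,i_k$. On an auxiliary probability space $(\Omega,\mathbb P)$, let $U$ be uniform on the simplex $\{0<u_1<\dots<u_k<1\}$. Let $V_1,V_2,\dots$ be i.i.d. uniform on $[0,1]$ and independent of $U$.

The points $U_j$ cut $[0,1]$ into $k+1$ gaps. Let $\mathcal F_n$ record which gap contains each of $V_1,\dots,V_n$. If the gap counts are $c_0,\dots,c_k$, put
$$I_n=0^{c_0}\,i_1\,0^{c_1}\cdots i_k\,0^{c_k}.$$
Almost surely, $I_n$ is separated for all large $n$.

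For a bounded variation path $x$, define a finite signed measure $\lambda_x$ on $\Omega$ by replacing the law $k!\,du$ of $U$ with $k!\,dx^{i_1}_{u_1}\cdots dx^{i_k}_{u_k}$. Given $U=u$, an atom $A$ of $\mathcal F_n$ has probability $\prod_{j=0}^k(u_{j+1}-u_j)^{c_j}$, where $u_0=0$ and $u_{k+1}=1$. Integrating out the time letters in $S^{I_n}$ gives
$$\lambda_x(A)=k!\,S^{I_n}(x)\prod_jc_j!,\qquad \mathbb P(A)=\frac{k!}{(n+k)!}\prod_jc_j!.$$
Thus $M_n(x):=(n+k)!\,S^{I_n}(x)$ is the density of $\lambda_x$ with respect to $\mathbb P$ on $\mathcal F_n$.

By the martingale differentiation theorem (Durrett, 2019, Section 4.3), such densities converge $\mathbb P$-almost surely to the density of the absolutely continuous part of $\lambda_x$ on $\mathcal F_\infty$. By the strong law of large numbers, $U$ agrees with an $\mathcal F_\infty$-measurable variable almost everywhere for both $\mathbb P$ and $|\lambda_x|$. The Lebesgue decomposition of $\lambda_x$ is therefore unchanged on passing to $\mathcal F_\infty$. The absolutely continuous part of a product measure is the product of the absolutely continuous parts, so
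$$M_n(x)\longrightarrow M(x):=\prod_{j=1}^k\dot x^{i_j}_{U_j}\qquad\mathbb P\text{-a.s.} \tag{A.1}$$

*Step 2: almost every tuple of times.* By Fubini's theorem, for almost every realization of $(U,V)$, the convergence (A.1) holds for $R$-almost every $x$. Once the realization is fixed, each $M_n$ is a deterministic multiple of one coordinate. Hence
$$\prod_{j=1}^k\dot x^{i_j}_{u_j}\in\mathcal M \tag{A.2}$$
for almost every $u$ in the simplex. Permuting the letters extends this to almost every $u\in[0,1]^k$.

Under the additional assumptions, $M\in\mathcal L(R\otimes\mathbb P)$ and $M_n=\mathbb E[M\mid x,\mathcal F_n]$. So $M_n\to M$ in every $L^r(R\otimes\mathbb P)$. Along a subsequence, the convergence holds in $\mathcal L(R)$ for almost every $(U,V)$. This gives (A.2) for the stronger closure.

*Step 3: repeated times.* Let $\mathcal E$ be $L^0(R)$ or $\mathcal L(R)$, according to the case. The map $v(t)=\dot x_t$ is defined for almost every $t$ and is Borel into the separable metrizable space $\mathcal E^d$. Let $\Theta$ be the set of $t\in(0,1)$ for which $v(t)$ lies in the support of the image of Lebesgue measure under $v$. This set has full measure.

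Take $t_1,\dots,t_k\in\Theta$ and neighborhoods $O_j$ of $v(t_j)$. The set $\prod_jv^{-1}(O_j)$ has positive measure, so it contains a point $u$ satisfying (A.2). Shrink the neighborhoods. Since multiplication is continuous and $\mathcal M$ is closed, we obtain $\prod_j\dot x^{i_j}_{t_j}\in\mathcal M$. ∎

## Appendix B: Proof of Lemma 3.6

Assume first that $\sup_t(|b_t|+|\sigma_t|)\in\mathcal L$. Let $V_{(1)}<\dots<V_{(n)}$ be uniform order statistics, independent of everything else, and let $\mathbb E_V$ denote expectation over them. Put
$$n_j=\lfloor nt_j\rfloor,\qquad H_j=[V_{(n_j)},V_{(n_j+1)}],\qquad e_j=n|H_j|.$$
Write $\Delta_j$ for an increment over $H_j$. For large $n$, (2.1) gives
$$(2n)^k\,n!\,S^{K_n}(X)=\mathbb E_V\prod_{j=1}^kn\,(\Delta_jX^{i_j})^2. \tag{B.1}$$
We use three standard facts about order statistics:

* $\mathbb Ee_j^r\le r!$ for $r\in\mathbb N$;
* $\mathbb E\prod_je_j=n^kn!/(n+k)!\to1$;
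* $\sqrt n\,(V_{(n_j)}-t_j)$ has a nondegenerate Gaussian limit.

*Step 1: freezing the coefficients.* Fix $r\ge2$. Let $\omega$ be the modulus of continuity of $t\mapsto\sigma_t$ in $L^{2r}$, which is bounded and tends to zero at zero. Condition on $V$, freeze $\sigma$ at the left endpoint of $H_j$, and then replace that value by $\sigma_{t_j}$. The Burkholder–Davis–Gundy and Hölder inequalities give
$$\sqrt n\,\big\|\Delta_jX^{i_j}-\sigma^{i_j}_{t_j}\cdot\Delta_jW\big\|_{L^r}\le C\Big(\frac{e_j}{\sqrt n}+\sqrt{e_j}\ \omega\big(|H_j|+|V_{(n_j)}-t_j|\big)\Big).$$
The right side tends to zero in $L^r$ with respect to $V$. Also, $\sqrt n\,\Delta_jX$ and $\sqrt n\,\Delta_jW$ are bounded in every $L^r$ of the product space. By telescoping, Hölder and Jensen, (B.1) differs by a term tending to zero in $\mathcal L$ from
$$\sum_{l,l'}\Big(\prod_j\sigma^{i_j,l_j}_{t_j}\sigma^{i_j,l'_j}_{t_j}\Big)Z_n^{l,l'},\qquad Z_n^{l,l'}:=\mathbb E_V\prod_jn\,\Delta_jW^{l_j}\,\Delta_jW^{l'_j}.$$
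Here $l,l'$ range over $k$-tuples of Brownian indices.

*Step 2: averaging the noise.* Independence of increments gives $\mathbb EZ_n^{l,l'}=\mathbf 1_{l=l'}\,\mathbb E\prod_je_j\to\mathbf 1_{l=l'}$.

For the second moment, take an independent copy of $V$, with intervals $H'_j$ and rescaled lengths $e'_j$. The probability that some $H_j$ meets some $H'_m$ tends to zero. For $j\ne m$, this holds because $t_j\ne t_m$. For $j=m$, the lengths have order $1/n$, while $\sqrt n$ times the difference of the left endpoints has an atomless limit.

When no intervals meet, the conditional expectation of the product of the two integrands is $\mathbf 1_{l=l'}\prod_je_je'_j$. It is always bounded in absolute value by $C\prod_je_je'_j$, which is bounded in $L^2$. Hence $\mathbb E(Z_n^{l,l'})^2\to\mathbf 1_{l=l'}$.

Thus $Z_n^{l,l'}\to\mathbf 1_{l=l'}$ in $L^2$. The sequence is bounded in every $L^r$, so it converges in $\mathcal L$. The sum in Step 1 therefore converges to $\prod_j|\sigma^{i_j}_{t_j}|^2$.

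*Step 3: localization.* For general continuous coefficients, truncate every entry of $b$ and $\sigma$ at a fixed level. The resulting process agrees with $X$ on the event that no truncation occurs. The probability of this event tends to one as the level grows, which gives convergence in probability. ∎
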